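# LATE SAM AS AN INTERIOR-POINT METHOD: SHELL CAPTURE AND SPIKE REMOVAL IN GENTLY SLOPING VALLEYS

Claude

*Autonomous unpublished manuscript*

## Abstract

The first step after a late switch from gradient descent (GD) to sharpness-aware minimization (SAM) is understood, and so is SAM's two-cycle under frozen curvature. We determine what follows when the step size $\eta$ stays fixed and the loss keeps pushing the curvature toward $2/\eta$.

We consider losses $G+\varepsilon h$ as $\varepsilon\to0$, where $G$ has a nondegenerate manifold of minimizers that meets the edge of stability transversally. The switch occurs near a sloping part of this valley floor, at or below the edge. Suppose that the radius satisfies $\varepsilon\log^{50}(1/\varepsilon)\le\rho=O(\sqrt\varepsilon)$ and that the steps carry noise of arbitrarily small polynomial size. We prove, without an eigengap or alignment assumption, that SAM is captured by a moving shell and then obeys the SAM edge law at every step. For order $1/\varepsilon$ steps, its path follows the gradient flow of the loss plus the barrier

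$$\frac{2\rho^2}{\eta\,(2-\eta\lambda_{\max})}.$$

The rescaled excess loss converges in $L^1$ without time averaging, so SAM has no persistent loss spikes.

We also determine how small a radius removes the spikes. With one eigenvalue at the edge, an inherited spike cycle disappears exactly when $\rho/\varepsilon^{3/2}\to\infty$. With two eigenvalues, an explicit valley requires $\rho/\varepsilon\to\infty$, so the general bound is optimal up to logarithms.

## 1 Introduction

SAM computes each update at a point a distance $\rho$ uphill from the iterate (Foret et al., 2021). On a quadratic, it typically ends up bouncing across the minimum along the sharpest direction (Bartlett et al., 2023). The amplitude of this two-cycle is

$$R=\frac{\eta\lambda_1\rho}{\delta},\qquad \delta=2-\eta\lambda_1, \tag{1}$$

where $\lambda_1$ is the largest Hessian eigenvalue. Much of SAM's practical benefit is obtained even if it is turned on late (Zhou et al., 2025).

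By that time GD is often at the edge of stability, where $\delta\approx0$ and the loss spikes repeatedly (Cohen et al., 2021). Anonymous (2027) analyzes the switch near this edge. That paper computes the first SAM step and gives a basin of attraction for the shell of radius $R$ under frozen curvature. It leaves open both capture into the basin and tracking under changing curvature. It also points out that $R$ diverges at the edge. We ask: *which dynamics does SAM settle into when progressive sharpening keeps driving it toward this singularity?*

We show that the divergence of $R$ is what regulates the dynamics. An oscillation of amplitude $R$ exerts a flattening force of order $R^2$, which grows without bound as $\delta\downarrow0$. SAM therefore treats the constraint $\lambda_1\le2/\eta$ as an interior-point method would. The barrier changes the path only when $\rho^2$ is comparable to the slope $\varepsilon$ of the valley. At much smaller radii it already damps the spikes.

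**Contributions.** In the sloping-valley model of Section 3, we prove four results. The first two assume $\varepsilon\log^{50}(1/\varepsilon)\le\rho=O(\sqrt\varepsilon)$ and polynomially small noise, and they allow any number of eigenvalues at the edge.

1. SAM is captured by the moving shell from every state in an explicit region, which extends slightly beyond the edge (Theorem 1).
2. Its path converges to a barrier flow, and its unaveraged excess loss converges as well (Theorem 2).
3. With a simple edge eigenvalue, the exact scale at which a spike cycle is removed is $\rho\asymp\varepsilon^{3/2}$ (Theorem 3).
4. With two edge eigenvalues, the conclusion of Theorem 2 can fail for every trajectory when $\rho=O(\varepsilon)$ (Theorem 4).

## 2 Related Work

**SAM near minimizers.** Bartlett et al. (2023) prove convergence to the two-cycle on quadratics and compute the flattening force in one step from it. We use their potential function. Wen et al. (2023) prove that SAM follows the gradient flow of $\lambda_1$ along a level manifold of minimizers. They assume a small step size and an eigengap, so neither progressive sharpening nor the edge is present.

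Long and Bartlett (2024) derive a gradient-dependent stability threshold from a quadratic model and observe experimentally that SAM stays on it. Theorem 1 proves this behavior in our setting. Agarwala and Dauphin (2023) study the shifted edge of unnormalized SAM.

**The edge of stability.** Damian et al. (2023) model GD's spikes by a conservative oscillator, whose energy we use for Theorem 3. Cohen et al. (2025) introduce the central flow, which models time averages of GD with several eigenvalues at the edge. Berthier (2026) derives it by the method of multiple scales for losses $G+\varepsilon h$, and we adopt this scaling. Regis and Chewi (2026) and Marion (2026) give other continuous-time models of GD. We prove that SAM with a suitable small radius follows the central flow and realizes its loss prediction without averaging.

**Tools.** The inverse barrier goes back to Carroll (1961). Our escape argument adapts the localization and coupling technique of Jin et al. (2021). Deducing strong convergence of velocities from convergence of energies is a standard idea (Sandier and Serfaty, 2004).

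## 3 Setup

Let $L=G+\varepsilon h$ with $G,h:\mathbb R^d\to\mathbb R$ smooth, and fix $\eta>0$. The switch occurs at time $0$. Afterwards,

$$w_{t+1}=w_t-\eta\nabla L(w_t+\rho u_t)+\sigma\zeta_t,\qquad u_t=\frac{\nabla L(w_t)}{|\nabla L(w_t)|},$$

with $u_t=0$ at critical points. The $\zeta_t$ are independent and uniform on the unit ball, and $\sigma=\varepsilon^{p_0}$ for any fixed $p_0\ge2$. The radius and the initial state depend on $\varepsilon$. All limits are as $\varepsilon\to0$. Write

$$\Lambda=\log(1/\varepsilon),\qquad \gamma=\rho/\sqrt\varepsilon,\qquad D=\gamma/\Lambda .$$

**Sloping-valley model.** We assume that $G$ and $\nabla G$ vanish on a smooth submanifold $\Gamma$. For $x\in\Gamma$, the Hessian $H(x)=\nabla^2G(x)$ is positive definite on the normal space. Near $\Gamma$, write $w=x+y$, where $x$ is the nearest point of $\Gamma$. Define

$$M(x)=2I-\eta H(x),\qquad \delta(x)=\lambda_{\min}(M(x))=2-\eta\lambda_1(x).$$

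Gradients of functions of $x$ are taken along $\Gamma$. For a symmetric matrix $S$, let $\nabla M(x)[S]$ be the gradient of $x\mapsto\operatorname{tr}(M(x)S)$.

**Transversality.** Wherever $\delta(x)=0$, we assume that some tangent vector $e$ satisfies

$$v^\top\partial_eM(x)\,v=|v|^2\qquad\text{for all }v\in\ker M(x). \tag{2}$$

That is, some direction lowers all edge eigenvalues at a common rate. For a simple eigenvalue, (2) says that $\nabla\lambda_1\ne0$.

**The barrier flow.** For $\mu\ge0$, consider an absolutely continuous path $X(\tau)\in\Gamma$ and integrable matrices $S(\tau)\succeq0$. With all coefficients evaluated at $X$, we require almost everywhere that

$$\dot X=-\eta\nabla h+\nabla M[S],\qquad MS=\delta S,\qquad \delta\ge0,\qquad \delta^2\operatorname{tr}S=2\mu. \tag{3}$$

For $\mu>0$, this is the subgradient flow of $\eta h+2\mu/\delta$. For $\mu=0$, it is the gradient flow of $\eta h$ constrained to $\{\delta\ge0\}$, which is the central flow of this model. The starting point determines $X$ uniquely (Appendix C).

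**Excess loss.** The rescaled height of the iterate above the valley floor, and its predicted value, are

$$\ell_\varepsilon(\tau)=\frac{\eta}{\varepsilon}\,G(w_{\lfloor\tau/\varepsilon\rfloor}),\qquad \ell(\tau)=\frac{(2-\delta(X(\tau)))^3}{4}\operatorname{tr}S(\tau).$$

Persistent spikes make $\ell_\varepsilon$ oscillate rapidly and prevent it from converging in $L^1$.

## 4 The Moving Shell Captures the Iterates

Theorems 1 and 2 use the following hypothesis.

**Assumption S.** The radius satisfies $\rho\ge\varepsilon\Lambda^{50}$ and $\rho^2/\varepsilon\to\mu\in[0,\infty)$. The switching state satisfies

$$x_0\to\bar x\in\Gamma,\qquad \nabla h(\bar x)\ne0,\qquad |y_0|\le D,\qquad \delta(x_0)\ge-D .$$

The solution of (3) from $\bar x$ exists on $[0,T]$.

Since $D\ge\sqrt\varepsilon\Lambda^{49}$, this region is much wider than the scale $\sqrt\varepsilon$ of GD's spike cycles. The direction of $y_0$ is unrestricted.

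**Theorem 1 (Capture and tracking).** *Under Assumption S, with probability at least $1-e^{-c\Lambda^2}$, the following hold uniformly over all steps $D^3/\rho^2\le t\le T/\varepsilon$:*

$$\delta(x_t)>0,\qquad |y_t|=(1+o(1))R(x_t),\qquad y_t^\top M(x_t)y_t=(1+o(1))\,\delta(x_t)|y_t|^2 .$$

The transient lasts $D^3/\rho^2=o(1/\varepsilon)$ steps. The last relation replaces alignment with a single eigenvector, and it remains meaningful when eigenvalues cross.

Put $\lambda=\lambda_{\max}(\nabla^2L(w_t))$. The proof also gives, at the same steps,

$$2-\eta\lambda=(1+o(1))\,\frac{\eta\rho\lambda^2}{|\nabla L(w_t)|}. \tag{4}$$

Without the error factor, (4) is the equation that defines the SAM edge of Long and Bartlett (2024). The error is relative to the distance from the GD edge, so (4) is informative even when that distance tends to zero.

## 5 The Shell Acts as a Barrier

On the shell, SAM evaluates its gradient at distance $R+\rho=2\rho/\delta$ from the floor. The resulting tangential step is $2\rho^2\nabla\delta/\delta^2$, which is a descent step for $2\rho^2/\delta$. The next theorem shows that this calculation governs the whole trajectory, including where $\delta$ is not differentiable.

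**Theorem 2 (Barrier flow without spikes).** *Under Assumption S, in probability,*

$$\max_{t\le T/\varepsilon}|w_t-X(\varepsilon t)|\to0\qquad\text{and}\qquad\int_0^T|\ell_\varepsilon-\ell|\,d\tau\to0. \tag{5}$$

If $\mu>0$, the path lies strictly inside the stable region at positive times. If $\mu=0$, the path is the central flow. In that case the distance from the edge is linear in the radius:

$$\frac{\sqrt\varepsilon}{\rho}\,\delta(x_{\lfloor\tau/\varepsilon\rfloor})\to\frac{2}{\sqrt{\ell(\tau)}}\qquad\text{in measure on }\{\ell>0\}.$$

**Forgetting the switching time.** Suppose also that $\Gamma$ is affine, that $\lambda_1$ is convex on $\Gamma$, and that $h|_\Gamma$ is $\kappa$-strongly convex. Then the flow contracts (Appendix C.1). Two runs with the same radius that satisfy Assumption S therefore obey, with probability tending to one,

$$|w_t-w_t'|\le e^{-\eta\kappa\varepsilon t}|w_0-w_0'|+o(1)\qquad(t\le T/\varepsilon).$$

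In this case the optimizer used before time $0$ is forgotten exponentially fast.

## 6 From Damping to Sharp Radius Thresholds

We now ask how far the radius can be reduced before (5) fails.

First suppose that the solution of (3) with $\mu=0$ stays on the edge throughout $[0,T]$. Along it, let $\lambda_1$ be simple with unit eigenvector $v_1$, and let $\nabla\delta\cdot\nabla h>0$. This inequality expresses progressive sharpening. We say that the switch occurs *on a spike cycle* if $x_0\to X(0)$ and

$$y_0=a_0v_1(x_0)+O(\varepsilon),\qquad \frac{(a_0,\delta(x_0))}{\sqrt\varepsilon}\to(\bar a,\bar\delta),$$

where $\bar a\ne0$ and $(\bar a^2,\bar\delta)\ne(\ell(0),0)$. These are the nonequilibrium states of the oscillator of Damian et al. (2023).

**Theorem 3 (Threshold for one edge eigenvalue).** *In this setting, let the switch occur on a spike cycle and let $0\le\rho=o(\sqrt\varepsilon)$.*

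1. *If $\rho/\varepsilon^{3/2}\to\infty$, then (5) holds.*
2. *If $\rho=O(\varepsilon^{3/2})$, then no subsequence of $\ell_\varepsilon$ converges in $L^1[0,T]$.*

*For $\rho\le\varepsilon\Lambda^{50}$, both statements hold for every realization of the noise and also without noise.*

The second statement includes GD. The threshold has a simple origin. SAM adds friction of order $\rho/\sqrt\varepsilon$ per step to the oscillator, while all other effects change its energy by $O(\varepsilon)$ per step.

With two edge eigenvalues, one oscillation must keep changing direction to restrain both. This motion can sustain spikes against much stronger friction. Let $x$ range over symmetric $2\times2$ matrices with the Frobenius norm, let $y\in\mathbb R^2$, and set

$$\eta=1,\qquad G=\tfrac12y^\top(2I-x)y,\qquad h=\operatorname{tr}(S_*x),\qquad S_*=\operatorname{diag}(\tfrac38,\tfrac18). \tag{6}$$

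With $\Gamma=\{y=0,\ |x|<1\}$, the assumptions of Section 3 hold. The central flow from $0$ is $X\equiv0$, with $S=S_*$ and $\ell\equiv1$.

**Theorem 4 (Obstruction for two edge eigenvalues).** *For the loss (6), let $\rho=O(\varepsilon)$ and $T>0$. Every sequence of trajectories with $\max_{t\le T/\varepsilon}|x_t|\to0$ satisfies*

$$\liminf\int_0^T|\ell_\varepsilon-1|\,d\tau>0,$$

*whatever the initial states and noise realizations.*

Thus the lower bound on $\rho$ in Theorem 2 can be improved by at most its logarithmic factor.

## 7 Discussion and Limitations

The results are asymptotic and concern full-batch updates without momentum. They require a nondegenerate valley and condition (2). Constants depend on the loss and the dimension, and the exponent $50$ has not been optimized.

Theorems 1 and 2 use noise to leave unstable states, such as two-cycles along lower eigenvectors. They apply to every switching state in Assumption S, but we do not prove that the preceding GD phase produces such a state. The few-step sharp/flat transition that Anonymous (2027) observes in neural networks is not addressed here, and neither is generalization.

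## 8 Conclusion

In a gently sloping valley, the SAM radius controls two separate effects. Damping of the spikes begins at scale $\varepsilon^{3/2}$ for one edge eigenvalue. In the worst case it begins at scale $\varepsilon$, up to logarithms. The path changes only at scale $\sqrt\varepsilon$, where the moving shell becomes a barrier that holds the iterate a fixed distance from the edge.

## A Additional Preliminaries

Replacing $(G,h)$ by $(\eta G,\eta h)$, we take $\eta=1$. Fix a compact neighborhood $\mathcal K\subset\Gamma$ of $X([0,T])$, and stop the analysis if $x_t$ leaves it. Convergence to $X$ will show that this does not happen.

Constants $c,C$ are uniform on a slightly larger compact set, and $\varepsilon$ is sufficiently small. Let $m\in(0,1)$ be a lower bound for the nonzero eigenvalues of $H$ on that set. Subscripts $\parallel$ and $\perp$ denote tangential and normal components at $x$.

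Put $g=\nabla L(w)$, $\tilde z=y+\rho u_\perp$ and $\omega=|y|+\rho+\varepsilon$. Taylor expansion at $x$ gives

$$g=Hy+O(|y|^2+\varepsilon),\qquad g_\parallel=\varepsilon\nabla h+O(|y|^2+\varepsilon|y|), \tag{7}$$

$$y^+=y-Hy-\rho Hu+O(|y|^2+\rho^2+\varepsilon), \tag{8}$$

$$x^+=x-\varepsilon\nabla h+\tfrac12\nabla M[\tilde z\tilde z^\top]+O(\rho|u_\parallel|\omega+\omega^3+\varepsilon\omega). \tag{9}$$

For (9), note that the tangential part of $\nabla G(x+\tilde z)$ is $-\frac12\nabla M[\tilde z\tilde z^\top]+O(|\tilde z|^3)$. Also, the nearest point of $\Gamma$ to $x+v$ is $x+v_\parallel+O(|v_\parallel||v|)$. The error terms absorb the noise because $\sigma\le\varepsilon^2$.

For $x,p\in\Gamma$ and $S\succeq0$, a further expansion gives

$$(x-p)\cdot\nabla M(x)[S]=\operatorname{tr}\big((M(x)-M(p))S\big)+O(|x-p|^2\operatorname{tr}S). \tag{10}$$

Finally, there is $s_0>0$ such that

$$\operatorname{dist}(x,\{\delta\ge s\})\le C(s-\delta(x))\qquad\text{if }-s_0\le\delta(x)<s\le s_0. \tag{11}$$

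Indeed, near an edge point $x_*$, every bottom eigenvector of $M$ is close to $\ker M(x_*)$. By (2), $\delta$ increases at rate at least $1/2$ along a smooth extension of $e$. Compactness gives (11).

## B Shell Capture: Detailed Results and Proofs

Assumption S is in force. Set $e_*=\varepsilon\Lambda^{24}$, so that $e_*\le\Lambda^{-26}\rho$.

### B.1 An Approximate Potential

Following Bartlett et al. (2023), define

$$J_x(v)=\tfrac12v^\top Mv-\rho|Hv|,\qquad J_t=J_{x_t}(y_t).$$

When $\delta>0$, its minimum is $J^*=-\delta R^2/2=-\rho^2\lambda_1^2/(2\delta)$. More precisely,

$$J_x(y)-J^*=\tfrac12y^\top(M-\delta I)y+\tfrac\delta2(|y|-R)^2+\rho(\lambda_1|y|-|Hy|), \tag{12}$$

and all three terms are nonnegative. Call a state *settled* if $\delta>0$ and $J-J^*\le\Lambda^{-1/2}|J^*|$. Call it *nearly settled* if this holds with $2\Lambda^{-1/2}$ in place of $\Lambda^{-1/2}$.

**Lemma 1 (Approximate descent).** *Let $r=\rho Hu-My$. If $|y|^2=O(e_*)$, then $|x^+-x|=O(e_*)$ and*

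$$-y^+=y+r+O(e_*),\qquad J^+\le J-c|r|^2+C\Lambda^{-26}\rho^2 .$$

*Proof.* The first two claims follow from (8) and (9).

The quadratic $\hat J(v)=\frac12v^\top Mv-\rho\,u\cdot Hv$ dominates $J_x$, and its gradient at $y$ is $-r$. By (7), $\hat J(y)-J_x(y)\le2\rho|g-Hy|=O(\rho e_*)$. Since $J_x$ is even,

$$J_x(y^+)\le\hat J(-y^+)=\hat J(y)-\tfrac12r^\top Hr+O(|r|e_*+e_*^2).$$

The vector $r$ is normal, so $r^\top Hr\ge m|r|^2$. Replacing $x$ by $x^+$ changes $J_x(y^+)$ by $O(e_*^2)$. Young's inequality finishes the proof. □

### B.2 Escape from Unsettled States

Fix $c_1=m/20$. Call a state *admissible* if $|y|^2\le e_*$ and either $|y|\ge c_1\rho$ or $|\nabla h(x)|\ge\frac12|\nabla h(\bar x)|$.

**Lemma 2 (Settle or descend).** *Suppose that the state at time $t_0$ is admissible. Put $a=\max(|y_{t_0}|,\rho)$ and $n=\lceil\Lambda^3a/\rho\rceil$. With conditional probability at least $1-e^{-c\Lambda^2}$, some time $t\in[t_0,t_0+3n]$ is settled or satisfies $J_t\le J_{t_0}-\Lambda^{-13}\rho a$.*

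*Proof.* Let $\mathcal F$ be the event that neither alternative occurs. On $\mathcal F$, Lemma 1, Cauchy–Schwarz and induction on $t$ give, throughout the interval,

$$\sum|r_t|^2\le C\Lambda^{-13}\rho a,\qquad |(-1)^{t-t_0}y_t-y_{t_0}|\le C\Lambda^{-5}a,\qquad |x_t-x_{t_0}|\le C\Lambda^{-23}a. \tag{13}$$

We first describe a coupling argument. Suppose that there are a stopping time $t_1\le t_0+n$ and a symmetric matrix $A$, known at that time, with two properties:

- $\|A\|^n\ge e^{c\Lambda^2}$.
- For any two continuations in $\mathcal F$, and at times $t_1+1,\dots,t_1+n$, the Jacobian of the noiseless SAM map is within $\|A\|/(3n)$ of $A$ on the segment joining their states.

Consider two such continuations whose noise differs only at time $t_1$, by $\theta v$. Here $v$ is a unit eigenvector of $A$ whose eigenvalue has largest modulus. The product of the $n$ averaged Jacobians is within $(e^{1/3}-1)\|A\|^n$ of $A^n$. The trajectories therefore separate by at least $|\theta|\|A\|^n/2$. By (13), this forces $|\theta|\le e^{-c\Lambda^2}$. Fubini's theorem gives $\mathbb P(\mathcal F)\le Ce^{-c\Lambda^2}/\sigma$, which suffices.

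It remains to find $t_1$ and $A$. The Jacobian is

$$I-\nabla^2L(w+\rho u)\Big(I+\frac\rho{|g|}(I-uu^\top)\nabla^2L(w)\Big). \tag{14}$$

*Case 1: $|y_{t_0}|\ge c_1\rho$.* Let $t_1\ge t_0$ be the first time with $|r|\le\Lambda^{-7}\rho$. By (13), $t_1\le t_0+n$ on $\mathcal F$. Evaluate all quantities at that time. Put $s=\rho/a\le1$ and

$$B=M-\frac{\rho H^2}{|Hy|},\qquad b=\lambda_{\min}(B)=\delta-\frac{\rho\lambda_1^2}{|Hy|}.$$

Then $|y|\asymp a$ and $|By|\le|r|+O(e_*)\le2\Lambda^{-7}\rho$. In particular, $b\le Cs\Lambda^{-7}$.

If $b\ge-s/\Lambda$, then $\delta=(1+O(1/\Lambda))\rho\lambda_1^2/|Hy|>0$, and

$$J=\tfrac12y^\top By-\tfrac12\rho|Hy|=(1+O(1/\Lambda))J^*.$$

The state would then be settled. Hence $b<-s/\Lambda$ on $\mathcal F$.

A unit top eigenvector $v_1$ of $H$ thus satisfies $|v_1\cdot y|\le|By|/|b|\le2\Lambda^{-6}a$. With $\hat u=Hy/|Hy|$, take

$$A=I-H-\frac\rho{|Hy|}H(I-\hat u\hat u^\top)H .$$

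Then $v_1^\top Av_1=-1+b+O(s\Lambda^{-12})\le-1-s/(2\Lambda)$. This gives the first property.

By (7) and (13), on the relevant segments the gradient is $\pm Hy+O(\Lambda^{-5}a)$. Both Hessians in (14) are $H+O(a)$. The Jacobian is therefore $A+O(s\Lambda^{-5}+a)$. The second property follows from

$$n(s\Lambda^{-5}+a)=O(\Lambda^{-2}+\Lambda^3e_*/\rho)=o(1).$$

*Case 2: $|y_{t_0}|<c_1\rho$.* Now $a=\rho$. By (13),

$$m\rho|u_\perp|\le|r|+2|y|\le5c_1\rho$$

at each step, so $|g_\perp|\le|g_\parallel|$. By (7), this forces $|y|=O(\varepsilon)$.

Applying (8) to consecutive steps, and using $\rho^2=O(\varepsilon)$, gives $|u_\perp|=O(\varepsilon/\rho)$. The steps of $x$ are $O(\varepsilon)$. Hence $g=\varepsilon(\nabla h(x_{t_0})+O(\Lambda^{-50}))$ at the iterates and on the relevant segments, whose lengths are $O(n\varepsilon)$.

By (14), both properties hold with $t_1=t_0$ and

$$A=-\frac{\rho H(x_{t_0})^2}{\varepsilon|\nabla h(x_{t_0})|}.\qquad\square$$

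By a union bound, with probability at least $1-e^{-c\Lambda^2}$, the conclusion of Lemma 2 holds at every admissible time up to $T/\varepsilon$. The rest of Appendices B and C is deterministic on this event.

Suppose that all states in $[t_0,t_1]$ are admissible and unsettled. Suppose also that $\max(|y_t|,\rho)\le a$ there and that $t_1-t_0\ge\Lambda^4a/\rho$. Then

$$J_{t_1}\le J_{t_0}-\Lambda^{-17}\rho^2(t_1-t_0). \tag{15}$$

To see this, concatenate the descents supplied by Lemma 2. Each has average rate at least $c\Lambda^{-16}\rho^2$. Lemma 1 controls the remaining $O(\Lambda^3a/\rho)$ steps.

### B.3 Reaching a Settled State

At the edge, $J$ is unbounded below. We need a second energy to control the initial transient.

**Lemma 3 (Initial capture).** *Let $N=\lfloor D^3/\rho^2\rfloor$. For $t\le N$ we have $|x_t-x_0|+|y_t|\le CD$, and $\sum_{t<N}|y_t|^2\le CD$. Some time $t_*\le N$ is settled and satisfies $\delta(x_{t_*})\ge c\gamma\Lambda^{-11}$.*

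*Proof.* By (11), choose $p\in\Gamma$ with $|p-x_0|\le CD$ and $M_p:=M(p)\succeq DI$. Suppose for now that $|x-p|+|y|\le KD$, where $K$ is a large constant.

Let $q(y)$ be the quadratic Taylor term of the normal update of GD on $G$, with coefficients frozen at $p$. Then

$$y^+=-y+My+q(y)+O_K(D|y|^2)+O(\rho).$$

Define the odd cubic $\psi(y)=y\cdot q(y)$ and the energy

$$E=\tfrac14\big(|y|^2-\psi(y)\big)+\tfrac12|x-p|^2 .$$

Using (9) and (10), we obtain

$$\begin{aligned}
|y^+|^2-|y|^2&=-2y^\top My+|My|^2-2\psi(y)+\mathrm{err},\\
\psi(y^+)-\psi(y)&=-2\psi(y)+\mathrm{err},\\
|x^+-p|^2-|x-p|^2&=y^\top(M-M_p)y+\mathrm{err}.
\end{aligned}$$

Each error is $O(|My||y|^2+\rho|y|+\rho^2)+O_K(D^2|y|^2+D\varepsilon)$. The cubic terms cancel in $E^+-E$, leaving

$$E^+-E=-\tfrac12y^\top M_py+\tfrac14|My|^2+\mathrm{err}.$$

We have $M=M_p+O_K(D)$, and the component of $y$ tangent at $p$ is $O_K(D|y|)$. Consequently,

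$$|My|^2\le(2-m/2)\,y^\top M_py+O_K(D^2|y|^2).$$

Now use Young's inequality, $y^\top M_py\ge D|y|^2$, $D\to0$ and $D\varepsilon=o(\rho^2/D)$. For small $\varepsilon$, we get

$$E^+\le E-c\,y^\top M_py+C\rho^2/D,$$

with $c,C$ independent of $K$. Summing over at most $N$ steps gives $E\le CD^2$, which closes the assumed bound when $K$ is large. It also gives $\sum_{t<N}y_t^\top M_py_t\le CD^2$. This proves the first two claims.

Let $W=\lceil\Lambda^{20}/D\rceil$, so that $W=o(N)$. Some block of $4W$ steps satisfies

$$\sum y_t^\top M_py_t\le CW\rho^2/D .$$

We also have $|y^+|\le(1+CD)|y|+C\rho$. If $|y_t|$ exceeds a large multiple of $\rho/D$, then $|y|\ge c|y_t|$ during the preceding $\lfloor1/D\rfloor$ steps. On the last three quarters of the block, it follows that

$$|y_t|\le C\Lambda^{10}\rho/D=C\sqrt\varepsilon\Lambda^{11}.$$

These states are admissible, because $x_t$ is close to $\bar x$.

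Choose $t_0$ in the second quarter and $t_1$ in the fourth with $y^\top M_py\le C\rho^2/D$. At both times, $|J|\le C\rho^2/D$. If no state in $[t_0,t_1]$ were settled, (15) would give $J_{t_0}-J_{t_1}\ge\Lambda^3\rho^2/D$, a contradiction.

At the settled time, (12) gives $\delta\asymp\rho/|y|\ge c\gamma\Lambda^{-11}$. □

### B.4 Remaining on the Shell

Consider a nearly settled state with $|y|^2\le e_*$. By (12), it satisfies the conclusions of Theorem 1. It is admissible because $R\ge m\rho/2$. Put

$$z=y+\rho\frac{Hy}{|Hy|},\qquad S_\varepsilon=\frac{zz^\top}{2\varepsilon}.$$

Then $|z|=(1+o(1))(R+\rho)=(2+o(1))\rho/\delta$. The matrix taking $y$ to $z$ is bounded and commutes with $M$, so $z^\top(M-\delta I)z=o(\delta|z|^2)$. Together with (7) and (9), this gives

$$x^+=x+\varepsilon\big(-\nabla h+\nabla M[S_\varepsilon]+o(1)\big), \tag{16}$$

$$\delta^2\operatorname{tr}S_\varepsilon=(2+o(1))\gamma^2,\qquad \operatorname{tr}(MS_\varepsilon)=(1+o(1))\,\delta\operatorname{tr}S_\varepsilon, \tag{17}$$

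$$G(w)/\varepsilon=(1+o(1))\,\lambda_1^3\operatorname{tr}S_\varepsilon/4. \tag{18}$$

**Lemma 4 (Repulsion from the edge).** *There are constants $c_0,\iota>0$ with the following property. Consider a run of nearly settled states with $|y|^2\le e_*$, and a level $s\in[\sqrt\varepsilon,c_0\gamma]$.*

1. *Before $\delta$ first reaches $(1-\iota)s$, there are at most $Cs/\varepsilon$ steps, and their sum of $|z|^2$ is at most $Cs$.*
2. *From then on, $\delta\ge s/2$.*

*Proof.* Suppose that $\delta(x)<(1-\iota)s$, and let $p$ be a nearest point of $\{\delta\ge s\}$. By (11) and the Lipschitz continuity of $\delta$, we have $|x-p|\asymp s-\delta$. Also $|z|^2\ge3\varepsilon/c_0^2$.

For small $c_0$, equations (10), (16) and (17) give

$$(x-p)\cdot(x^+-x)\le\tfrac12|z|^2\big((1+o(1))\delta-s+C|x-p|^2\big)+C\varepsilon|x-p|\le-c|z|^2|x-p| .$$

The step has length $O(|z|^2)=o(s)$. Hence the distance to $\{\delta\ge s\}$ decreases by at least $c|z|^2$. This proves the first claim.

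Once $\delta\ge(1-\iota)s$, the same estimate and (11) keep this distance below $C\iota s+O(e_*)$. Choosing $\iota$ small proves the second claim. □

*Proof of Theorem 1.* Put $s_1=\min(\delta(x_{t_*}),c_0\gamma)\ge c\gamma\Lambda^{-11}$. We show by induction that all states after $t_*$ are nearly settled and have $\delta\ge s_1/2$. Such states satisfy $|y|\le C\sqrt\varepsilon\Lambda^{11}$, so Lemmas 1 and 4 apply to them.

Start from a settled state with $\delta=\delta'\ge s_1/2$, and consider the next $\lceil\Lambda^{20}/\delta'\rceil$ steps. By Lemma 1, applied step by step:

- $J$ rises by at most $C\Lambda^{-6}\rho^2/\delta'$;
- $\delta$ changes by at most $C\Lambda^{20}e_*/\delta'=O(\Lambda^{-6}\delta')$.

Thus all these states are nearly settled. Lemma 4 with $s=s_1$ keeps $\delta\ge s_1/2$.

At least one of these states is settled. Otherwise (15) would lower $J$ by $c\Lambda^3\rho^2/\delta'$, taking it below $J^*$. Restarting from that state completes the induction, up to the exit from $\mathcal K$. Appendix C.2 shows that there is no exit.

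Finally, (7) and (12) give $|g|=(1+o(1))\lambda_1R$. The top eigenvalue of $\nabla^2L(w)$ differs from $\lambda_1(x)$ by $O(|y|+\varepsilon)$. This is $o(\delta)$, since $|y|/\delta\asymp|y|^2/\rho\to0$. Equation (4) follows. □

## C Convergence to the Barrier Flow

### C.1 Uniqueness and Dissipation

Let $(X,S)$ and $(X',S')$ solve (3). By (10), $MS=\delta S$ and $M\succeq\delta I$,

$$\tfrac12\tfrac{d}{d\tau}|X-X'|^2\le C(1+\operatorname{tr}S+\operatorname{tr}S')|X-X'|^2+(\delta-\delta')(\operatorname{tr}S-\operatorname{tr}S'). \tag{19}$$

The relations $\delta^2\operatorname{tr}S=\delta'^2\operatorname{tr}S'=2\mu$ make the last term nonpositive, including when $\mu=0$. Gronwall's inequality gives uniqueness of $X$.

The trace of $S$ is also unique. This is immediate where $\delta>0$. Where $\delta=0$, condition (2) gives

$$\operatorname{tr}S=e\cdot\nabla M[S]. \tag{20}$$

In the convex setting of Section 5, $\nabla M[S]$ is a supergradient of the concave function $(\operatorname{tr}S)\,\delta$. The first term on the right of (19) can then be replaced by $-\kappa|X-X'|^2$. This proves the contraction stated there.

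Now fix $\tau$. The function $\tau'\mapsto\operatorname{tr}\big((M-\delta I)(X(\tau'))\,S(\tau)\big)$ is nonnegative and vanishes at $\tau'=\tau$. Therefore $\dot X\cdot\nabla M[S]=\dot\delta\operatorname{tr}S$ almost everywhere, and

$$|\dot X|^2=-\tfrac d{d\tau}\big(h+2\mu/\delta\big). \tag{21}$$

For $\mu=0$, the barrier term is omitted, because $\dot\delta=0$ almost everywhere on $\{\delta=0\}$.

### C.2 Convergence of the Path

Regard $S_\varepsilon$ as a step function of $\tau=\varepsilon t$, equal to zero before $t_*$. By Lemma 3, the period before $t_*$ contributes $o(1)$ to the elapsed time, to the displacement and to $\int\ell_\varepsilon$.

By Lemma 4, we have $\operatorname{tr}S_\varepsilon\le9\gamma^2/s^2$ outside an initial period on which $\int\operatorname{tr}S_\varepsilon\le Cs$. If $\mu=0$, take $s=c_0\gamma$. If $\mu>0$, take $s$ to be an arbitrarily small constant. In both cases $S_\varepsilon$ is uniformly integrable as $\varepsilon\to0$.

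Along subsequences, $S_\varepsilon$ therefore converges weakly in $L^1$. By (16), the linearly interpolated path $x_\varepsilon(\tau)$ converges uniformly. Equations (16) and (17) pass to the limit. They give (3), because $\operatorname{tr}((M-\delta I)S)=0$ implies $MS=\delta S$.

Uniqueness identifies the limit with $X$ up to the limiting exit time. Since $X$ stays in the interior of $\mathcal K$, there is no exit. As $y_t\to0$ uniformly, the first part of (5) follows.

### C.3 Convergence of the Loss

By (18), it suffices to prove that $\operatorname{tr}S_\varepsilon\to\operatorname{tr}S$ in $L^1$. For $\mu>0$, equation (17) gives convergence almost everywhere, and uniform integrability completes the proof.

Let $\mu=0$, so that $\gamma\to0$. By Lemmas 3 and 4, we may discard an initial period whose length and contribution to $\int\operatorname{tr}S_\varepsilon$ are $O(\gamma)$. Afterwards $\delta\ge c\gamma$ and $S_\varepsilon$ is bounded.

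Divide the remaining time into intervals of length $\gamma$, the last possibly shorter. On each interval, let $(\tilde X,\tilde S)$ solve (3) with parameter $\gamma^2$ in place of $\mu$, starting from the current value of $x_\varepsilon$. Local solutions exist because, where $\delta>0$, the right-hand side is upper semicontinuous with nonempty compact convex values (Aubin and Cellina, 1984).

Put $\vartheta=|x_\varepsilon-\tilde X|$. While $\delta(\tilde X)\ge\delta(x_\varepsilon)/2$, both paths have bounded speed, so $\vartheta=O(\gamma)$. Repeat the derivation of (19), using (16), (17) and $\delta\operatorname{tr}S_\varepsilon=O(\gamma)$. This gives

$$(\vartheta^2)'\le C\vartheta^2+o(1)\vartheta+o(\gamma).$$

Hence $\vartheta=o(\gamma)$, and the comparison extends over the whole interval. In particular, $\operatorname{tr}\tilde S-\operatorname{tr}S_\varepsilon\to0$ uniformly.

There are $O(1/\gamma)$ restarts. Each changes $\tilde X$ and $h+2\gamma^2/\delta$ by $o(\gamma)$. It follows that the piecewise derivative of $\tilde X$ converges weakly in $L^2$ to $\dot X$. Since $2\gamma^2/\delta=O(\gamma)$, equation (21) also gives

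$$\int|\dot{\tilde X}|^2=h(X(0))-h(X(T))+o(1)=\int|\dot X|^2+o(1).$$

The velocities therefore converge strongly. Along a subsequence, $\nabla M(\tilde X)[\tilde S]\to\nabla M(X)[S]$ almost everywhere.

At such a time, let $S'\succeq0$ be a limit point of the bounded matrices $\tilde S$. Since $\operatorname{tr}(M\tilde S)=O(\gamma)$, we have $M(X)S'=0$. If $\delta(X)>0$, then $S'=S=0$. Otherwise, (20) applies to both matrices and gives $\operatorname{tr}S'=\operatorname{tr}S$.

Dominated convergence proves Theorem 2. The formula for $\delta$ that follows the theorem is then a consequence of (17). □

## D Damping with a Simple Edge Eigenvalue

*Proof of Theorem 3.* For $\rho\ge\varepsilon\Lambda^{50}$, Assumption S holds and Theorem 2 applies. By passing to subsequences, it remains to treat $\rho\le\varepsilon$ and $\varepsilon\le\rho\le\varepsilon\Lambda^{50}$ separately.

Put $k=\sqrt\varepsilon$, so that $\rho=\gamma k$. Choose $\mathcal K$ so small that $\lambda_1$ is simple there and the functions

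$$\alpha=\nabla\delta\cdot\nabla h,\qquad A_*=\sqrt{2\alpha}/|\nabla\delta|$$

are smooth and positive. The central flow satisfies

$$\dot X=-\nabla h+\tfrac12A_*^2\nabla\delta,\qquad \ell=A_*^2(X). \tag{22}$$

### D.1 Normal Form

First let $\rho\le\varepsilon$, so that $\gamma\le k$. Write $y=av_1(x)+b$ with $b\perp v_1$, choosing the sign of $v_1$ continuously along the trajectory.

Work in a region where $|a|\asymp k$ and $\delta=O(k)$. The eigengap and (7)–(8) give $|b^+|\le(1-c)|b|+Ck^2$, so $b=O(k^2)$ throughout. Taylor expansion then yields

$$\begin{aligned}
a^+&=-(1-\delta)a-2\rho\operatorname{sgn}a+q_1(x)a^2+q_0(x)k^2+O(k^3),\\
x^+&=x-k^2\nabla h+\tfrac12a^2\nabla\delta+O(k^3),
\end{aligned} \tag{23}$$

for smooth functions $q_0,q_1$. The substitution $\tilde a=a-\frac12(q_1a^2+q_0k^2)$ removes the quadratic terms:

$$|\tilde a^+|=(1-\delta)|\tilde a|+2\gamma k+O(k^3). \tag{24}$$

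Set

$$Q=\log\frac{|\tilde a|}{kA_*},\qquad P=\frac{\delta-2\gamma/A_*}{k}.$$

On compact sets of $(Q,P)$, we obtain

$$\begin{aligned}
Q^+&=Q-kP-\frac{2\gamma}{A_*}(1-e^{-Q})+O(k^2),\\
P^+&=P+k\alpha(e^{2Q}-1)+O(k^2).
\end{aligned} \tag{25}$$

Moreover, $\ell_\varepsilon=A_*^2e^{2Q}+o(1)$. The energy

$$E=\frac{P^2}{2\alpha}+\frac{e^{2Q}-1}2-Q$$

has compact sublevel sets. On each of them it is comparable to $P^2+Q^2$, and

$$E^+-E=-\frac{2\gamma}{A_*}(e^{2Q}-1)(1-e^{-Q})+O(k^2). \tag{26}$$

### D.2 Removal of the Spikes

Continue with $\rho\le\varepsilon$, and suppose that $\rho/\varepsilon^{3/2}=\gamma/k^2\to\infty$. The initial energy $E_0$ is bounded. On $\{E\le4E_0+1\}$, equation (25) gives

$$(PQ)^+-PQ\le-\tfrac k2P^2+CkQ^2+Ck^2 .$$

Let $V=E+\nu PQ$ with $\nu=c'\gamma/k$. For a small constant $c'$, we have $|V-E|\le E/3$ and

$$V^+\le(1-c\gamma)V+Ck^2 .$$

The trajectory therefore stays in the chosen sublevel set, and

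$$E_t\le C\big(e^{-c\gamma t}+k^2/\gamma\big).$$

Thus $Q=o(1)$ after $o(1/\varepsilon)$ steps. Equations (22) and (23), with Gronwall's inequality, exclude exit from $\mathcal K$ and give (5).

Now let $\varepsilon\le\rho\le\varepsilon\Lambda^{50}$, so that $k\le\gamma\le k\Lambda^{50}$. Here $E_0=O(\gamma^2/k^2)$. On $\{E\le4E_0+1\}$ we have $|\delta|+|\tilde a|\le C\gamma$.

While $|\tilde a|\ge ck$, the expansions (23)–(26) hold with their errors multiplied by $\Lambda^C$. In particular,

$$|\tilde a^+|\ge(1-C\gamma)|\tilde a|+\gamma k,$$

which preserves $|\tilde a|\ge ck$ for small $c$. Hence $Q\ge-C$, while $e^Q$, $|P|$ and $\gamma/k$ are bounded by powers of $\Lambda$.

On this region, $c(P^2+Q^2)\le E\le\Lambda^C(P^2+Q^2)$, and

$$E^+-E\le-ckQ^2+k^2\Lambda^C,\qquad (PQ)^+-PQ\le-\tfrac k2P^2+\Lambda^C(kQ^2+k^2).$$

Take $V=E+\nu PQ$ with $\nu$ a sufficiently large negative power of $\Lambda$. Then $V=(1+o(1))E$ and

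$$V^+\le(1-k\Lambda^{-C})V+k^2\Lambda^C .$$

The region is again preserved, and $E=o(1)$ after $\Lambda^C/k$ steps. These steps contribute $O(k\Lambda^C)$ to the displacement and to $\int\ell_\varepsilon$. As before, (5) follows.

### D.3 Persistence of the Spikes

Suppose that $\gamma=O(k^2)$. The spike-cycle assumption makes $E_0$ converge to a positive number. By (26), $|E^+-E|\le Ck^2$. There is therefore a fixed $\tau_0>0$ such that $E_t\in[E_0/2,2E_0]$ and $x_t\in\mathcal K$ for $t\le\tau_0/\varepsilon$.

Divide this period into blocks of $\lfloor1/k\rfloor$ steps. On each block, (25) stays within $O(k)$ of a solution of

$$Q'=-P,\qquad P'=\alpha(e^{2Q}-1)$$

over unit time, with $\alpha$ frozen. A solution of positive energy cannot have constant $Q$. By compactness, the mean absolute deviation of $\ell_\varepsilon$ from its block average is at least a fixed $c>0$ on every block.

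The blocks have length $O(k)$ in the variable $\tau$. For an $L^1$-convergent sequence, the $L^1$ distance to such block averages tends to zero. Hence no subsequence converges. □

## E The Two-Eigenvalue Obstruction

*Proof of Theorem 4.* Suppose that $\int_0^T|\ell_\varepsilon-1|\to0$ along a subsequence. We may assume that $\rho/\varepsilon\to\varrho<\infty$. Put

$$k=\sqrt\varepsilon,\qquad v_t=(-1)^ty_t/k,\qquad \xi_t=x_t/k .$$

Since $x_t\to0$ uniformly, we have $\ell_\varepsilon=(1+o(1))|v|^2$. The update for (6) reads

$$\begin{aligned}
v^+&=v-k\xi v+2k\varrho\hat u+o(k)(1+|v|),\\
\xi^+&=\xi+k\big(\tfrac12vv^\top-S_*\big)+o(k)(1+|v|).
\end{aligned} \tag{27}$$

Here $|\hat u|\le1$, and $\hat u=v/|v|+o(1)$ whenever $\frac12\le|v|\le2$.

Use $kt$ as time. By averaging, there are windows of length between $20$ and $22$ on which $\int\big||v|^2-1\big|\to0$, with $|v|\le2$ at both endpoints. On these windows, $\xi$ differs by $O(1)$ from its initial value $\xi^0$. We pass to further subsequences as needed.

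**The case of unbounded $\xi^0$.** Let $e$ be a unit eigenvector of $\xi^0$ whose eigenvalue $\beta$ satisfies $|\beta|\to\infty$. Since $k\beta\to0$, equation (27) gives

$$|e\cdot v^+|=(1-k\beta)|e\cdot v|+O\big(k(1+|v|)\big).$$

Summing shows that $\int|e\cdot v|=O(1/|\beta|)\to0$. This cannot hold for both eigenvectors. The other one, $f$, therefore has a bounded eigenvalue, and $|f\cdot v|\to1$ in $L^1$.

By (27), the functions $f\cdot v$ and $f^\top\xi f$ are bounded and asymptotically equicontinuous. Thus $f\cdot v$ converges uniformly to a constant $\pm1$. In the limit, the first equation of (27) forces $f^\top\xi f\equiv2\varrho$. The second gives

$$(f^\top\xi f)'=\tfrac12-f^\top S_*f\ge\tfrac18,$$

which is a contradiction.

**The case of bounded $\xi^0$.** Now $(v,\xi)$ is bounded and uniformly Lipschitz. It converges on an interval of length $20$ to a solution of

$$v'=-\xi v+2\varrho v,\qquad \xi'=\tfrac12vv^\top-S_*,\qquad |v|\equiv1 .$$

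Write $v=(\cos\phi,\sin\phi)$ and $v^\perp=(-\sin\phi,\cos\phi)$. Put $n=v^\perp\cdot\xi v$, so that $\phi'=-n$.

The constraint $|v|=1$ gives $v\cdot\xi v=2\varrho$. The trace of $\xi$ is constant as well. Hence $\chi=v\cdot\xi v-v^\perp\cdot\xi v^\perp$ is constant. Differentiating $v\cdot\xi v$ and $n$ gives

$$2n^2=\tfrac14-\tfrac18\cos2\phi,\qquad n'=\tfrac18\sin2\phi+\chi n .$$

The first identity shows that $|n|\ge1/4$. Differentiating it gives $n'=-\frac1{16}\sin2\phi$. Therefore

$$\chi n=-\tfrac3{16}\sin2\phi .$$

The left side never changes sign. But $\phi$ moves monotonically through an interval of length at least $5>\pi$, so the right side does. This contradiction proves the theorem. □
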